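# Shadow Bayesian MPC: Regret and Safety Bounds for Arbitrary Model-Based Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that learning guarantees for model predictive control (MPC) with posterior sampling require no regularity of the controller, provided that the way it receives measurements is changed. The controller is run on a simulated copy of a sampled model, called the shadow, whose disturbances are recovered from the measurements using a new posterior sample at every step. From the first episode on, the shadow has *exactly* the closed-loop distribution of the controller that knows the true parameters, and the plant only has to track it. For every measurable controller, every prior on a finite-dimensional model class, and sub-Gaussian noise of any shape, this gives regret $\tilde O(\sqrt N)$ and $O(\log N)$ additional unsafe episodes among $N$. Recursive feasibility under hard constraints is inherited exactly. The constants do not involve the controller, and for stable sparse networks the bounds per unit are independent of the network size. Both rates are shown to be sharp. Two examples show that feeding the measured state directly to the MPC can instead make half of all episodes unsafe.

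## I. INTRODUCTION

MPC theory offers a large collection of designs with guarantees for a known model. A basic question of learning-based control is which of these guarantees survive when the model has to be learned in closed loop.

Bayesian MPC, due to Wabersich and Zeilinger [1], [2], samples a model from the posterior before each episode and applies the corresponding MPC. Its analysis follows [3], [4] and requires the closed-loop future reward to be Lipschitz in the state. In [1], this is established for linear MPC, with a constant that can grow exponentially with the horizon. For nonlinear MPC, it is derived from constraint qualification and second-order conditions at all states. The number of unsafe episodes is then bounded through the regret, by a term of order $\sqrt N$. Many controllers in use fall outside this theory. Obstacles, integer inputs, and early-terminated solvers make the control law discontinuous, and a nonlinear MPC may have no robustness at all [5].

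Other work places the regularity requirement elsewhere. Optimistic exploration in [6] assumes Lipschitz policies. The finite mistake bounds of [7] assume a controller with a robustness margin, and the regret bounds of [8] concern regular baseline classes for scalar systems. The analyses in [9]–[12] compare transition laws under nondegenerate Gaussian noise. This allows discontinuous policies, but the errors of all states and time steps accumulate in one distance between distributions, which is then multiplied by the range of the total reward. Section IV shows that a loss for large systems is real and affects every scheme that fixes a parameter per episode and feeds the measured state to the MPC.

The construction below combines two known ideas. The first is to control a simulated system and let the plant follow it, as in control with a guide [13], tube MPC [14], and online control with known dynamics [15]. The second is that a residual evaluated at a posterior draw has the law of the noise. This fact is used for Bayesian model checking [16] and is related to the innovations of filtering theory [17]. A similar resampling coupling appears in imitation learning [18]. To our knowledge, these ideas have not previously been combined to reproduce the closed-loop law of an unknown plant.

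*Contributions:* Section II introduces the algorithm, which adds one posterior sample per time step to that of [1]. Theorem III.1 shows that the controller then experiences no model mismatch in distribution, which reduces learning control to one-step prediction. Sections III-A and III-B derive regret and safety bounds for arbitrary controllers. Sections III-C and III-D treat large networks and operation without resets. Section IV shows that the modification cannot be omitted and that the rates cannot be improved.

### A. Preliminaries

*Notation:* Absolute values and inequalities for vectors and matrices are entrywise. We write $a_+=\max(a,0)$ and use $\overset{d}{=}$ for equality in law. The symbol $\tilde O$ hides logarithmic factors. All maps are Borel and all spaces are standard Borel.

The plant is

$$x(t+1)=f(t,x(t),u(t);\theta)+w(t),\qquad t=0,\dots,T-1, \tag{1}$$

with measured state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb U\subseteq\mathbb R^m$. The parameter $\theta\in\Theta$ is drawn once from a known prior. Each disturbance $w(t)$ has a known law $\mu$ and is independent of $\theta$ and of everything that precedes it. The law $\mu$ may be degenerate or singular, and its coordinates may be dependent. Each episode starts from a new, independent draw of $x(0)$ from a known law.

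We abbreviate $z(t)=(t,x(t),u(t))$ and collect the trajectory of an episode in the vector
$$\xi=(x(0),\dots,x(T),u(0),\dots,u(T-1)).$$
The state should remain in a closed, possibly nonconvex set $\mathbb X$.

## II. SHADOW BAYESIAN MPC

### A. Model-based controllers

A controller is any family of maps

$$u(t)=\pi_t(x(0),\dots,x(t),\omega;\vartheta)\in\mathbb U, \tag{2}$$

where $\vartheta\in\Theta$ is the model given to it and $\omega$ is an independent random seed. This includes the soft-constrained MPC of [1], robust, stochastic and mixed-integer MPC, and warm-started or sampling-based solvers. If an optimization problem is infeasible, $\pi_t$ returns an arbitrary fixed input. We assume neither optimality nor continuity in any argument.

The *oracle loop* is (1), (2) with $\vartheta=\theta$. Its trajectory is $\xi^*$, and $\mathsf P_\vartheta$ denotes the law of $\xi^*$ when $\theta=\vartheta$.

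### B. Reinforcement learning problem

Let $\xi_e$ be the trajectory of the learning algorithm in episode $e=0,\dots,N-1$, and let $K=NT$. Consider a reward $R$ with $\mathbb E|R(\xi^*)|<\infty$ and $|R(\xi)-R(\xi')|\le L\|\xi-\xi'\|_1$. The Bayesian cumulative regret is

$$\mathrm{CR}(N)=\sum_{e=0}^{N-1}\big(\mathbb E R(\xi^*)-\mathbb E R(\xi_e)\big). \tag{3}$$

An unknown stage reward that is measured with noise is covered by appending the measurement to the state. If $R$ is the sum of these measurements minus a Lipschitz constraint penalty, then (3) is the regret of [1].

An episode is *unsafe* if $x(t)\notin\mathbb X$ for some $t$. For $\delta>0$, define the tightened set
$$\mathbb X_\delta=\{x:\ x'\in\mathbb X\text{ whenever }\|x'-x\|_\infty\le\delta\},$$
and let $p_\delta$ be the probability that the oracle loop leaves $\mathbb X_\delta$ during an episode. We measure safety by

$$U(N)=\sum_{e=0}^{N-1}\big(\mathbb P(\text{episode } e\text{ is unsafe})-p_\delta\big)_+ . \tag{4}$$

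The hypothesis of [1] corresponds to $p_\delta=0$, in which case $U(N)$ is the expected number of unsafe episodes. Allowing $p_\delta>0$ includes chance-constrained designs.

### C. Shadow Bayesian MPC algorithm

The controller acts on a simulated state $\hat x$. A tracking law $\kappa(t,x,\hat x,\hat u;\vartheta)\in\mathbb U$ converts its output $\hat u$ into the applied input. The simplest choice is $\kappa=\hat u$.

> **Algorithm 1.** In each episode $e$, draw $\theta_e$ from the posterior, draw a seed $\omega$, and set $\hat x(0)=x(0)$. For $t=0,\dots,T-1$:
>
> 1. Compute $\hat u(t)=\pi_t(\hat x(0),\dots,\hat x(t),\omega;\theta_e)$.
> 2. Apply $u(t)=\kappa(t,x(t),\hat x(t),\hat u(t);\theta_e)$ and measure $x(t+1)$.
> 3. Update the posterior with this measurement and draw a new sample $\theta_{e,t}$ from it.
> 4. Recover the disturbance and advance the shadow:
>
> $$\hat w(t)=x(t+1)-f(z(t);\theta_{e,t}),\qquad \hat x(t+1)=f(t,\hat x(t),\hat u(t);\theta_e)+\hat w(t). \tag{5}$$

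Here the posterior is the conditional law of $\theta$ given everything the algorithm has measured or drawn. Its own draws add no information to the measured transitions, so this is the usual posterior. We denote the shadow trajectory $(\hat x,\hat u)$ by $\hat\xi_e$.

**Remark II.1.** If $\kappa=\hat u$ and step 3 is replaced by $\theta_{e,t}=\theta_e$, then $\hat x=x$ and we recover the algorithm of [1]. Both algorithms solve one MPC problem per time step. For the Gaussian regression models used in [1], the additional sample is available in closed form.

## III. ANALYSIS

Define

$$\eta_e(t)=f(z(t);\theta_{e,t})-f(z(t);\theta_e),\qquad \Delta_e(t)=f(z(t);\theta)-f(z(t);\theta_e). \tag{6}$$

The second quantity is the one-step prediction error of the sampled model. By (5), the plant satisfies

$$x(t+1)=f(t,x(t),u(t);\theta_e)+\hat w(t)+\eta_e(t). \tag{7}$$

Plant and shadow therefore obey the same model with the same disturbance, apart from $\eta_e$. The following result requires no further assumption.

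**Theorem III.1.** *Under Algorithm 1, the following statements hold for every episode $e$.*

*(a) Conditionally on the previous episodes and on $\theta_e$, the shadow $\hat\xi_e$ has law $\mathsf P_{\theta_e}$. In particular, $(\theta_e,\hat\xi_e)\overset{d}{=}(\theta,\xi^*)$.*

*(b) For every $t$, $\eta_e(t)\overset{d}{=}\Delta_e(t)$.*

*(c) If the MPC problems in the oracle loop are almost surely feasible, then so are all MPC problems solved by Algorithm 1.*

The proof is given in Appendix A. With $\kappa=\hat u$, part (a) also shows that the applied input sequence has exactly the law of the oracle's. Rate limits, dwell times, and input budgets respected by the oracle are thus respected throughout learning.

To pass from the shadow to the plant, we need the plant to be able to follow its own trajectories.

**Assumption 1.** There is a constant $G\ge1$ such that every $\vartheta\in\Theta$ has a nonnegative matrix $\Gamma_\vartheta$, with row and column sums at most $G$, with the following property. Whenever the shadow recursion in (5) and the recursion (7) hold with $\theta_e=\vartheta$, $x(0)=\hat x(0)$, and $u$ given by $\kappa$, then

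$$|\xi-\hat\xi|\le\Gamma_\vartheta|\eta|,\qquad \eta=(\eta(0),\dots,\eta(T-1)). \tag{8}$$

This assumption does not involve $\pi$. Subtracting the two recursions verifies it in the following cases.

- *Lipschitz plants.* If $|f(t,x,u;\vartheta)-f(t,x',u;\vartheta)|\le\Lambda|x-x'|$ for a nonnegative matrix $\Lambda$, take $\kappa=\hat u$ and $G=\sum_{j<T}\max(\|\Lambda^j\|_1,\|\Lambda^j\|_\infty)$.
- *Stable linear plants.* For $f=Ax+Bu+C$, the same formula holds with $A^j$ in place of $\Lambda^j$ and a supremum over $\vartheta$. Under uniform exponential stability, $G$ is bounded independently of $T$.
- *Stabilizable linear plants.* If the input $\kappa=\hat u+F(\vartheta)(x-\hat x)$ is admissible, the blocks of $\Gamma_\vartheta$ are $|(A+BF)^j|$ and $|F(A+BF)^j|$. The gain $F(\vartheta)$ only has to stabilize the model $\vartheta$.

The second assumption is a coordinatewise version of the statistical conditions in [1], [3], [4].

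**Assumption 2.** Every coordinate of $w$ is zero-mean and $\sigma$-sub-Gaussian, with $\sigma>0$. Almost surely, all visited points $z(t)$ lie in a set $\mathcal Z$. On $\mathcal Z$, each class $\mathcal F_i=\{f_i(\cdot;\vartheta):\vartheta\in\Theta\}$ has sup-norm diameter at most $c$ and contains an $\alpha$-net of size at most $\mathcal N(\alpha)<\infty$ for every $\alpha>0$. Moreover, a nonincreasing, positive integer-valued function $d(\varepsilon)$ bounds the length of every *$\varepsilon$-eluder sequence*. This is a sequence $z_1,\dots,z_l\in\mathcal Z$ for which there are $g_j,g_j'\in\mathcal F_i$ with

$$\sum_{k<j}(g_j-g_j')(z_k)^2\le\varepsilon^2,\qquad |(g_j-g_j')(z_j)|>\varepsilon,\qquad j=1,\dots,l.$$

One may take $d$ to be the eluder dimension. We call the model class *finite-dimensional* if $d(\varepsilon)$ and $\ln\mathcal N(\varepsilon)$ are $O(\log(1/\varepsilon))$ as $\varepsilon\to0$. If $f_i$ is affine in $p$ bounded parameters with bounded features, both are $O(p\log(1/\varepsilon))$ [4].

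Set

$$\beta=64\sigma^2\ln\!\big(5K\,\mathcal N(\sigma/\sqrt K)\big),\qquad S_N(\varepsilon)=\max_i\sum_{e<N}\sum_{t<T}\mathbb P\big(|\Delta_{e,i}(t)|>\varepsilon\big).$$

If $w$ is bounded, let $a_i$ and $b_i$ be the extreme points of the support of $w_i$, and put
$$q(\alpha)=\min_i\min\{\mathbb P(w_i\le a_i+\alpha),\ \mathbb P(w_i\ge b_i-\alpha)\}.$$
This is positive for every $\alpha>0$.

**Lemma III.2.** *Under Assumption 2, for every $\varepsilon>0$,*

$$S_N(\varepsilon)\le 1+d(\varepsilon)\big(T+\beta/\varepsilon^2\big). \tag{9}$$

*If $w$ is bounded, then with $\alpha=\varepsilon/(3\sqrt{d(\varepsilon)})$ and for all $N$,*

$$S_N(\varepsilon)\le d(\varepsilon)\Big(T+\frac{1+\ln\mathcal N(\alpha)}{q(\alpha)}\Big). \tag{10}$$

Bound (9) is an episodic form of the counting argument of Russo and Van Roy [4]. Bound (10) combines it with the use of extreme noise values in set-membership estimation [19]. Both are proved in Appendix B.

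### A. Regret without regularity of the value function

**Theorem III.3.** *Let Assumptions 1 and 2 hold, and put $\bar d=d(\sigma/\sqrt K)$. For every prior and every controller (2), Algorithm 1 satisfies*

$$\sum_{e<N}\mathbb E\|\xi_e-\hat\xi_e\|_1\le GnB_N,\qquad B_N=2\sqrt{\bar d\beta TN}+c(1+\bar dT). \tag{11}$$

*Consequently, for all rewards as in Section II-B simultaneously,*

$$\mathrm{CR}(N)\le\sum_{e<N}\big|\mathbb ER(\xi^*)-\mathbb ER(\xi_e)\big|\le LGnB_N .$$

The proof is given in Appendix C. For finite-dimensional classes, the regret is $\tilde O(\sqrt N)$. The Lipschitz constant of the closed-loop value function in [1], which may be infinite, is replaced by $LG$. For the Lipschitz plants of [1, Section III-B], differentiability, linear independence, and the second-order condition are therefore no longer needed.

Since $\hat\xi_e\overset{d}{=}\xi^*$, inequality (11) also bounds the summed Wasserstein distances between the learner's and the oracle's trajectory laws. The algorithm thus learns the entire closed-loop behavior.

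### B. Bounding the number of unsafe learning episodes

A controller that is not optimal can have negative episodic regret, so we bound violations directly. No constraint penalty is required.

**Theorem III.4.** *Let Assumptions 1 and 2 hold. For every prior, every controller, and every $\delta>0$, Algorithm 1 satisfies*
$$U(N)\le n\,S_N(\delta/G).$$
*Hence $U(N)=O(\log N)$ for finite-dimensional classes, and $\sup_NU(N)<\infty$ whenever the noise is bounded.*

*If $\mathbb X=\prod_i\mathbb X_i$ and $p_\delta=0$, then the expected number of triples $(e,t,i)$ with $x_i(t)\notin\mathbb X_i$ in episode $e<N$ is at most*
$$n\,\frac{2Gc}{\delta}\,S_N\Big(\frac{\delta}{2G}\Big).$$

The proof is given in Appendix D. In particular, any robust MPC that satisfies the tightened constraints for a known model and bounded noise becomes a learning controller that is never infeasible and has finitely many unsafe episodes in expectation over its lifetime.

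### C. Large-scale linear systems

Consider a network of $n$ scalar units with $f=A(\theta)x+B(\theta)u+C(\theta)$, such as the cooling network in [1]. Suppose that:

- each row of $(A,B,C)$ has at most $p$ nonzero entries, at known positions;
- $\|A\|_1,\|A\|_\infty\le\lambda<1$;
- parameters, inputs, initial states, and disturbances are bounded entrywise by a fixed constant.

The states are then bounded entrywise, $G=1/(1-\lambda)$, and $c$, $d$, $\mathcal N$ do not depend on $n$ or $T$. For a sum of local stage rewards with a common Lipschitz constant $L$, Theorem III.3 gives

$$\frac{\mathrm{CR}(N)}{n}=\tilde O\Big(\frac{Lp}{1-\lambda}\big(\sigma\sqrt{TN}+cT\big)\Big).$$

For local constraints with $p_\delta=0$, Theorem III.4 bounds the average number of violations per unit. Neither bound depends on $n$, even if the controller is centralized and discontinuous and the prior couples all units.

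### D. Extension to operation without resets

Now let the plant and the oracle loop run once for $K=NT$ steps, divided into $N$ blocks of length $T$. At time $eT$, draw $\theta_e$ from the posterior. Simulate the oracle loop of this model from time $0$ to $eT$, using an independent initial state, seed, and noise. Continue this simulation as the shadow during block $e$, using steps 1–4 of Algorithm 1.

We replace Assumption 1 by exponential tracking. There are $M\ge1$ and $\lambda\in[0,1)$ such that, for every model and every starting time $s\le t$, the recursions (5), (7) imply

$$\|x(t)-\hat x(t)\|_1+\|u(t)-\hat u(t)\|_1\le M\lambda^{t-s}\|x(s)-\hat x(s)\|_1+M\sum_{j=s}^{t-1}\lambda^{t-1-j}\|\eta(j)\|_1. \tag{12}$$

**Theorem III.5.** *Let Assumption 2 and (12) hold, with $M\lambda^T\le1/2$ and $\mathbb E\|x^*(t)\|_1\le nD$ for all $t$. Let the stage rewards $r_t$ be $L$-Lipschitz in $\|\cdot\|_1$ and integrable along the oracle loop. Then*

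$$\sum_{t<K}\big|\mathbb E r_t(x^*(t),u^*(t))-\mathbb E r_t(x(t),u(t))\big|\le\frac{LMn}{1-\lambda}\big(4DN+(2M+1)B_N\big).$$

The proof is given in Appendix E. For finite-dimensional classes and $N,T$ of order $\sqrt K$, the bound is $\tilde O(\sqrt K)$. The oracle loop need not be mixing or stationary.

## IV. EXAMPLES AND LOWER BOUNDS

### A. Failure of direct state feedback

Call an algorithm *direct* if, before each episode, it selects some $\tilde\theta_e\in\Theta$ from the data and then applies the controller for $\tilde\theta_e$ to the measured state. This includes posterior sampling as in [1], point estimates, and optimistic selection.

Let $T=3$, $x=(y,s)\in\mathbb R^k\times\mathbb R$, $u=(a,v)\in\mathbb R^k\times[0,1]$, $x(0)=0$, and

$$y(t+1)=\theta+a(t)+w_y(t),\qquad s(t+1)=\tfrac12v(t)+w_s(t), \tag{13}$$

where $w_s=\pm\frac34$ is a fair sign independent of $w_y$. The constraint is $s\le1$, and $\delta=\frac14$. Write $\|y\|=\|y\|_2/\sqrt k$, and let $h$ be 1-Lipschitz in this norm. The stage reward is $-2\|y\|+v\,h(y)$ at $t=1$ and $-v$ at $t=0,2$.

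The controller is the nominal MPC of [1]. It maximizes the remaining reward along noise-free predictions, with a penalty on violations of $s\le\frac34$. Ties are resolved in favor of zero inputs.

**Theorem IV.1.** *Consider (13) with this MPC, and Algorithm 1 with $\kappa=\hat u$.*

*(a) For $k=1$, there are a bounded prior, a bounded noise law, and a function $h$ such that Assumptions 1 and 2 hold and $p_\delta=0$, but every direct algorithm is unsafe with probability $\frac12$ in every episode. Algorithm 1 is almost surely never unsafe.*

*(b) Let $\theta$ and $w_y$ be standard Gaussian, fix $N$, and put $\gamma=\exp(-k/(800N^2))$. There is a function $h$ such that, in each of the first $N$ episodes, every direct algorithm is unsafe with probability at least $(1-\gamma)/2$. The oracle and Algorithm 1 are unsafe with probability at most $\gamma/2$.*

The proof is given in Appendix F. Part (a) uses singular noise and shows that direct algorithms admit no general sublinear bound. Part (b) shows that, even with a Gaussian prior and Gaussian noise on all uncertain states, they can incur $\Omega(\sqrt k)$ additional unsafe episodes.

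### B. Sharpness of the rates

**Theorem IV.2.** *The following hold for arbitrary learning algorithms.*

*(a) For all $n,T,N,\sigma$ and $G\in[1,T]$, there is an instance of Assumptions 1 and 2 with $L=1$, $d\equiv1$, $\mathcal N\equiv2$, and $c=\sigma/\sqrt K$ on which $\mathrm{CR}(N)\ge Gn\sigma\sqrt{TN}/8$.*

*(b) There is a fixed instance of Assumptions 1 and 2 with two parameter values on which $\mathrm{CR}(N)\le N^{\zeta}$ for some $\zeta\in(0,1)$ and all large $N$ implies $U(N)=\Omega(\log N)$.*

The proof, by standard testing arguments, is given in Appendix G. The leading term of Theorem III.3 is thus sharp in $G,n,\sigma,T,N$ up to a logarithm, and the logarithm in Theorem III.4 cannot in general be removed for unbounded noise.

## V. CONCLUSION

Recovering disturbances with a new posterior sample lets a model-based controller operate under exactly the distribution for which it was designed. Its performance, feasibility, and constraint satisfaction then transfer to the learning problem, at a cost determined by the tracking gain of the plant and the complexity of the model class.

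The guarantees are Bayesian, as in [1], and use exact posterior samples, a known noise law, and full state measurements. For unstable plants without input authority for tracking, $G$ can still grow exponentially with $T$. Approximate posteriors and output feedback are left open.

## APPENDIX: PROOFS

### A. Proof of Theorem III.1

Fix $e$ and $t$. Let $H$ contain everything the algorithm has measured or drawn up to and including the choice of $u(t)$. In particular, $H$ determines $\theta_e$, $\omega$, $x(0)$, $z(t)$, and $\hat w(0),\dots,\hat w(t-1)$. Since $\theta_{e,t}$ is drawn from the conditional law of $\theta$ given $(H,x(t+1))$,

$$(H,x(t+1),\theta_{e,t})\overset{d}{=}(H,x(t+1),\theta).$$

Apply to both sides the map
$$(H,x^+,\vartheta)\mapsto\big(H,\ x^+-f(z(t);\vartheta),\ f(z(t);\vartheta)-f(z(t);\theta_e)\big).$$
By (1), (5), and (6), this yields

$$(H,\hat w(t),\eta_e(t))\overset{d}{=}(H,w(t),\Delta_e(t)).$$

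This proves (b). It also shows that $\hat w(t)$ has law $\mu$ and is independent of $H$, because the same is true of $w(t)$.

By induction on $t$, conditionally on the previous episodes and on $\theta_e$, the variables $x(0),\omega,\hat w(0),\dots,\hat w(T-1)$ are independent and have the same laws as in the oracle loop. The shadow is computed from them by the oracle recursion with parameter $\theta_e$, so its conditional law is $\mathsf P_{\theta_e}$. Since $\theta_e\overset{d}{=}\theta$, part (a) follows.

The identity in (a) holds jointly with the seed, by the same argument. Hence the event that some MPC problem in episode $e$ is infeasible has the same probability as in the oracle loop. A countable union over $e$ gives (c). ∎

Part (b) identifies the law of each $\eta_e(t)$ separately. Only these marginal laws are used below.

### B. Proof of Lemma III.2

Fix a coordinate $i$ and write $f_\vartheta=f_i(\cdot;\vartheta)$. Index the steps of all episodes consecutively by $s$, and denote the $i$-th coordinate of the next state by $y_s=f_\theta(z_s)+w_s$. Let $H_e$ be the history before $\theta_e$ is drawn, so that

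$$(H_e,\theta_e)\overset{d}{=}(H_e,\theta). \tag{14}$$

Write $\|g\|_e^2=\sum g(z_s)^2$, with the sum over the steps before episode $e$. Call a step $s$ of episode $e$ *large* if $|(f_{\theta_e}-f_\theta)(z_s)|>\varepsilon$.

*Step 1: Error on past data.* Let $\mathcal G$ be a $\sigma/\sqrt K$-net as in Assumption 2 and let $\ell=\ln(4K|\mathcal G|)$. For $g\in\mathcal G$, put $D_g=g-f_\theta$. All sums in this step run over the steps before episode $e$. Conditioning on $\theta$ and iterating the sub-Gaussian bound gives

$$\mathbb E\exp\Big(\pm\frac1{2\sigma^2}\sum w_sD_g(z_s)-\frac1{8\sigma^2}\|D_g\|_e^2\Big)\le1 .$$

By Markov's inequality and a union bound, with probability at least $1-1/(2K)$,

$$\Big|\sum w_sD_g(z_s)\Big|\le\tfrac14\|D_g\|_e^2+2\sigma^2\ell\qquad\text{for all }g\in\mathcal G .$$

Let $\hat g$ be the first minimizer over $\mathcal G$ of
$$\sum(y_s-g(z_s))^2=\sum w_s^2+\|D_g\|_e^2-2\sum w_sD_g(z_s).$$
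Some $g^\circ\in\mathcal G$ satisfies $\|D_{g^\circ}\|_e^2\le\sigma^2$. Comparing $\hat g$ with $g^\circ$ on the event above gives
$$\tfrac12\|D_{\hat g}\|_e^2-4\sigma^2\ell\le\tfrac32\sigma^2+4\sigma^2\ell,$$
that is, $\|\hat g-f_\theta\|_e^2\le\sigma^2(3+16\ell)$.

As $\hat g$ is a function of $H_e$, (14) gives the same bound for $f_{\theta_e}$ with the same probability. Since $4\sigma^2(3+16\ell)\le\beta$, the triangle inequality yields

$$\mathbb P\big(\|f_{\theta_e}-f_\theta\|_e^2>\beta\big)\le1/K. \tag{15}$$

*Step 2: Proof of (9).* Episodes in which the event in (15) occurs contribute at most $NT/K=1$ large steps in expectation. We distribute the large steps of the other episodes, in time order, among $T+\lfloor\beta/\varepsilon^2\rfloor$ lists.

A step of episode $e$ is appended to a list that contains no step of episode $e$ and on which the sum of $(f_{\theta_e}-f_\theta)^2$ is at most $\varepsilon^2$. Such a list exists. The first condition excludes at most $T-1$ lists, and the second excludes at most $\lfloor\beta/\varepsilon^2\rfloor$ of the remaining ones.

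Each list is an $\varepsilon$-eluder sequence and therefore has at most $d(\varepsilon)$ entries. This proves (9).

*Step 3: Proof of (10).* Now let $\mathcal G$ be an $\alpha$-net, and write $q=q(\alpha)$. Say that step $s$ *tests* $g\in\mathcal G$ if $|(g-f_\theta)(z_s)|>2\alpha$. Say that it *refutes* $g$ if $y_s-g(z_s)\notin[a_i-\alpha,b_i+\alpha]$.

Given $\theta$ and the history up to the choice of $z_s$, a test refutes $g$ with probability at least $q$. Indeed, $w_s\ge b_i-\alpha$ suffices if $f_\theta(z_s)>g(z_s)$, and $w_s\le a_i+\alpha$ suffices otherwise.

Let $J_g$ be the number of tests of $g$ strictly before its first refutation, counting all tests if there is no refutation. Then $\mathbb P(J_g\ge j)\le(1-q)^j$. Hence $J=\max_gJ_g$ satisfies

$$\mathbb EJ\le\int_0^\infty\min\{1,|\mathcal G|e^{-qj}\}\,dj=\frac{1+\ln|\mathcal G|}{q}.$$

Almost surely, all residuals of $f_\theta$ lie in $[a_i,b_i]$. By (14), so do all residuals of $f_{\theta_e}$ before episode $e$. A net element within $\alpha$ of $f_{\theta_e}$ is therefore unrefuted at that time and has been tested at most $J$ times. Thus $|(f_{\theta_e}-f_\theta)(z_s)|\le3\alpha$ at all steps before episode $e$, with at most $J$ exceptions.

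For each realization, distribute the large steps among $T+J$ lists. A step of episode $e$ goes to a list containing neither a step of episode $e$ nor one of these exceptions. If a list reached length $d(\varepsilon)+1$, it would be an $\varepsilon$-eluder sequence, because $9\alpha^2d(\varepsilon)=\varepsilon^2$. This is impossible, so there are at most $d(\varepsilon)(T+J)$ large steps. Taking expectations proves (10). ∎

### C. Proof of Theorem III.3

Put $\varepsilon_1=\sqrt{\bar d\beta/K}\ge\sigma/\sqrt K$, so that $d(\varepsilon)\le\bar d$ for $\varepsilon\ge\varepsilon_1$. Theorem III.1(b) and (9) give, for each $i$,

$$\sum_{e,t}\mathbb E|\eta_{e,i}(t)|\le\int_0^c\min\{K,S_N(\varepsilon)\}\,d\varepsilon\le K\varepsilon_1+c(1+\bar dT)+\frac{\bar d\beta}{\varepsilon_1}=B_N. \tag{16}$$

The column sums in (8) give $\|\xi_e-\hat\xi_e\|_1\le G\|\eta_e\|_1$. Summing (16) over $i$ proves (11). By Theorem III.1(a), $\mathbb ER(\xi^*)=\mathbb ER(\hat\xi_e)$, and therefore
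$$|\mathbb ER(\xi^*)-\mathbb ER(\xi_e)|\le L\,\mathbb E\|\xi_e-\hat\xi_e\|_1.$$
Summing over $e$ completes the proof. ∎

### D. Proof of Theorem III.4

The row sums in (8) give $\|\xi_e-\hat\xi_e\|_\infty\le G\|\eta_e\|_\infty$. If episode $e$ is unsafe, then either the shadow leaves $\mathbb X_\delta$ or $\|\eta_e\|_\infty>\delta/G$. By Theorem III.1,

$$\mathbb P(\text{episode }e\text{ is unsafe})\le p_\delta+\sum_{t,i}\mathbb P\big(|\Delta_{e,i}(t)|>\delta/G\big).$$

Summing over $e$ proves the first bound, and Lemma III.2 gives the rates.

For the second bound, let $\chi$ be the vector indicating the entries of $\eta_e$ that exceed $\delta/(2G)$ in absolute value. All entries are bounded by $c$, so (8) gives
$$|\xi_e-\hat\xi_e|\le\tfrac\delta2\mathbf 1+c\,\Gamma_{\theta_e}\chi.$$
The shadow stays in $\mathbb X_\delta$ almost surely. Each violation therefore requires the corresponding entry of $c\,\Gamma_{\theta_e}\chi$ to exceed $\delta/2$. These entries sum to at most $cG\|\chi\|_1$, so there are at most $2cG\|\chi\|_1/\delta$ violations. Take expectations, apply Theorem III.1(b), and sum over $e$. ∎

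### E. Proof of Theorem III.5

The argument of Appendix A applies with the simulated prefix included in $H$. Hence the shadow $\hat x_e$ of block $e$, together with its inputs, has the law of the oracle loop up to time $(e+1)T$. Appendix B does not use resets, so (16) also remains valid.

Let $A_e=\mathbb E\|x(eT)-\hat x_e(eT)\|_1$, and let $E_e$ be the sum of $\mathbb E\|\eta(j)\|_1$ over block $e$. Then $A_0\le2nD$ and $\sum_eE_e\le nB_N$.

At time $(e+1)T$, the old and new shadows have expected distance at most $2nD$. By (12),
$$A_{e+1}\le\tfrac12A_e+ME_e+2nD,$$
and thus $\sum_eA_e\le4nDN+2MnB_N$.

Summing (12) within each block bounds the total expected distance between plant and shadow by $\frac M{1-\lambda}\sum_e(A_e+E_e)$. The claim follows from the Lipschitz continuity of $r_t$. ∎

### F. Proof of Theorem IV.1

Noise-free predictions of future states satisfy $s\le\frac12$, so the penalty does not affect the optimizer. The function $-2\|y\|+h(y)_+$ has the unique maximizer $y=0$, since $h(y)_+\le h(0)_++\|y\|$. The MPC for a model $\vartheta$ therefore chooses $a(0)=-\vartheta$ and $v(0)=v(2)=0$. It chooses $v(1)=1$ if $h(y(1))>0$, and $v(1)=0$ otherwise.

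The episode is unsafe exactly when $v(1)=1$ and $w_s(1)=\frac34$, and otherwise it stays in $\mathbb X_\delta$. For the oracle or a direct algorithm, its probability of being unsafe is thus $\frac12\mathbb P(h(y(1))>0)$. Here $y(1)=w_y(0)$ for the oracle, and $y(1)=\theta-\tilde\theta_e+w_y(0)$ for a direct algorithm.

Under Algorithm 1, $s=\hat s$, because the dynamics of $s$ involve neither $\theta$ nor $y$. By Theorem III.1, its probability of being unsafe equals the oracle's.

*(a)* Let
$$\theta=\sum_{j\ge1}\theta^{(j)}4^{-j},\qquad w_y=\sum_{j\ge1}b^{(j)}4^{-j}-\tfrac16,$$
where all $\theta^{(j)}$ and $b^{(j)}$ are independent fair bits. Let $\Theta$ and $W$ be the supports of $\theta$ and $w_y$, and set $h=\operatorname{dist}(\cdot,W)$. Then $p_\delta=0$. Assumption 1 holds with $G=1$, and Assumption 2 holds because the models differ by bounded constants.

Base-4 expansions with digits in $\{0,1,2\}$ are unique. Each transition therefore reveals exactly the sums $\theta^{(j)}+b^{(j)}$. Let $I$ be the set of positions at which all $3e$ sums observed before episode $e$ equal 1. Each position lies in $I$ independently with probability $2^{-3e}$, so $I$ is almost surely infinite.

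Given the history and $\tilde\theta_e$, the bits $\theta^{(j)}$, $j\in I$, are independent and fair. So are the bits $b^{(j)}$ of the next disturbance. Almost surely, some $j\in I$ has $\theta^{(j)}=b^{(j)}\ne\tilde\theta_e^{(j)}$.

If $y(1)\in W$, uniqueness of the expansion would give $\theta^{(j)}+b^{(j)}=\tilde\theta_e^{(j)}+b'$ for a bit $b'$. This is impossible at that position. Hence $h(y(1))>0$ almost surely.

*(b)* Let $\tau=1/(20N)$ and $h(y)=\|y\|-1-\tau$. For a standard Gaussian vector $g$, the chi-square Chernoff bound and $r^2-1-2\ln r\ge(r-1)^2$ give

$$\mathbb P(\|g\|>1+\tau)\le e^{-k\tau^2/2}=\gamma,\qquad\mathbb P(\|g\|\le1-\tau)\le\gamma .$$

The first inequality proves the claim for the oracle and for Algorithm 1.

For a direct algorithm, conditionally on the history and $\tilde\theta_e$, the vector $y(1)$ is Gaussian with covariance $\rho^2I_k$, where
$$\rho^2=1+\frac1{1+3e}\ge1+\frac1{3N}\ge\big(1+\tfrac52\tau\big)^2.$$
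By Anderson's inequality, a Gaussian vector with fixed covariance is most likely to lie in a centered ball when its mean is zero. Since $(1+\frac52\tau)(1-\tau)\ge1+\tau$,

$$\mathbb P(h(y(1))\le0)\le\mathbb P(\rho\|g\|\le1+\tau)\le\mathbb P(\|g\|\le1-\tau)\le\gamma .\qquad∎$$

### G. Proof of Theorem IV.2

*(a)* Choose $\lambda\in[0,1]$ with $\sum_{j<T}\lambda^j=G$. Let $x(0)=0$ and
$$x_i(t+1)=\lambda x_i(t)+\theta_iu_i(t)+w_i(t),\qquad u_i\in\{-1,1\}.$$
The disturbances are independent centered Gaussians of variance $\sigma^2$, and the $\theta_i=\pm\sigma/(2\sqrt K)$ have independent fair signs. Take $R=\sum_{t,i}x_i(t)$ and the controller $u_i=\operatorname{sign}\vartheta_i$. The two functions in each $\mathcal F_i$ differ by $c$ in absolute value everywhere, so the assumptions hold with the stated constants.

With the other parameters fixed, the laws of the entire history under the two signs of $\theta_i$ have Kullback–Leibler divergence $Kc^2/(2\sigma^2)=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Each input $u_i(t)$ therefore has the wrong sign with probability at least $\frac14$.

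A wrong sign at time $t$ costs $c\sum_{j<T-t}\lambda^j\ge cG(T-t)/T$. Summing over $e$, $t$, and $i$ gives $\mathrm{CR}(N)\ge nNcGT/8=Gn\sigma\sqrt K/8$.

*(b)* Let $T=n=1$, $x(0)=0$, and $x(1)=\theta u+w$, with $u\in\{0,1\}$ and $\theta$ a fair bit. Let $\mu(j)\propto e^{-j^2/2}$ on the integers. Take $\mathbb X=\{x\le\frac12\}$, $\delta=\frac12$, $R=u-x(1)$, and the controller $u=1-\vartheta$. Then $p_\delta=\mathbb P(w\ge1)$.

Let $Z$ count the episodes with $u=1$, and let subscripts denote the value of $\theta$. Direct computation gives

$$\mathrm{CR}(N)=\tfrac12\mathbb E_0[N-Z],\qquad U(N)=\tfrac12\mu(0)\,\mathbb E_1Z .$$

The divergence of the unit shift of $\mu$ from $\mu$ is $\frac12$, so the chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac12\mathbb E_1Z$. The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. With $A=\{Z>N/2\}$ and Markov's inequality, it yields

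$$\frac{2\,\mathbb E_1Z+4\,\mathrm{CR}(N)}{N}\ge\tfrac12e^{-\mathbb E_1Z/2}.$$

If $\mathrm{CR}(N)\le N^\zeta$, it follows that
$$\mathbb E_1Z\ge\min\{N^\zeta,\ 2(1-\zeta)\ln N-2\ln12\}.$$
Therefore $U(N)=\Omega(\log N)$. ∎
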